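# On the Semantic Incompleteness of do-calculus for Binary Universal Identifiability and for Conditional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivva, Novik and Kiyavash showed that do-calculus is incomplete for *universal identifiability* (uID), the identification of a causal effect from arbitrary observational and interventional marginals. Their effect has no do-calculus derivation, but it still follows from the do-calculus equations by linear algebra. We show that the equations themselves can be insufficient. We construct a uID instance with binary observed variables and one latent confounder in which the effect is identifiable, yet has opposite signs in two positive binary solutions of all the do-calculus equations with the same data. Both solutions arise when the confounder is an entangled pair of qubits. Hence no further algebraic or analytic processing of the rules makes them complete for binary uID. The instance comes from an exact characterization. When a query is built by attaching unconfounded binary variables to a binary base, the set of base distributions at which it is ambiguous can be any relabeling-invariant semialgebraic set over $\mathbb Q$, and no other set. For queries with conditional inputs, we also show that the equations are insufficient when the alphabets are arbitrary finite sets.

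## 1 Introduction

A causal effect is identifiable when the causal graph and the available distributions leave only one possible value for it. The standard tool for proving identifiability is the do-calculus of Pearl (1995a). It is complete when the input is the observational distribution (ID; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). It remains complete for collections of fully recorded experiments (gID; Lee et al., 2019; Kivva et al., 2022), and for conditional effects in that setting (c-gID; Kivva et al., 2023).

For studies that record different variables, sound methods are available (Lee and Bareinboim, 2020; Tikka et al., 2021), but no complete characterization is known (see Karvanen, 2026). Kivva, Novik and Kiyavash (2026) formalized completeness as the existence of a derivation that rewrites the target in terms of the inputs. They proved that it fails for uID, by exhibiting an identifiable effect that, for binary variables, is not given by any single rational function of the inputs.

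That failure lies in the form of the derivation. Their proof of identifiability uses three instances of the first rule and a matrix identity. One could therefore hope to keep the three rules as the only causal premises and restore completeness with stronger mathematics, such as the matrix equations and pseudoinverses of Lee and Bareinboim (2021).

In this work, we rule out every such repair in two settings. We call an effect *do-determined* if it has the same value in all positive solutions of the do-calculus equations that share the inputs. Our results are as follows.

1. Attach unconfounded binary variables to a set of binary base variables and pose a uID query. The set of base distributions at which the query is ambiguous can be any semialgebraic set over $\mathbb Q$ that is invariant under relabeling, and is always such a set (Theorem 1). In particular, the identifiability of one effect can depend on *all* the observational constraints of a given graph (Corollary 1).
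2. Some binary uID instance, whose only latent variable has two children, is identifiable but not do-determined. Its identifiability rests on a Bell inequality and fails for a quantum confounder (Theorem 2).
3. With conditional inputs, there is such an instance that is identifiable for all finite alphabets. An ordinary causal model and a quantum one then produce identical inputs, with target probabilities arbitrarily close to $0$ and $1$ (Theorem 3).

Theorem 2 uses binary alphabets and Theorem 3 uses conditional inputs. We do not settle the case of unconditional inputs with unrestricted alphabets.

It is well known that latent variables impose inequality constraints (Bell, 1964; Pearl, 1995b; Kang and Tian, 2006; Evans, 2016). In causal inference, inequalities serve mainly to test a graph or to bound an effect that is not identifiable (Balke and Pearl, 1997). Quantum confounders can violate such bounds (Gachechiladze et al., 2020), although they respect d-separation (Henson et al., 2014) and admit a do-calculus (Barrett et al., 2019). What is new here is that an inequality is necessary for point identification throughout a positive model. Theorem 1 is a universality theorem in the tradition of Mnëv (1988). Boege (2022) proves results of this kind for Gaussian conditional independence.

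## 2 Preliminaries

### 2.1 Notation

Capital letters denote variables, bold letters denote sets, and lowercase letters denote values. A causal graph $\mathcal G$ is a DAG on observed variables $\mathbf N$ and parentless latent variables $\mathbf U$. All alphabets are finite, and those of the latent variables are otherwise unrestricted.

A structural causal model (SCM) gives each variable a conditional distribution, or *kernel*, given its parents. Interventional distributions are defined by the truncated factorization. We assume positivity: $P(\mathbf n)>0$ for every $\mathbf n$.

### 2.2 Universal identifiability problem

**Definition 1.** A *query* consists of a graph and finitely many inputs $P(\mathbf A_i\mid do(\mathbf B_i),\mathbf C_i)$, where $\mathbf A_i,\mathbf B_i,\mathbf C_i\subseteq\mathbf N$ are disjoint. A target $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ is *identifiable* if any two SCMs with the same observed alphabets that agree on the inputs agree on the target.

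In the *uID problem*, neither the inputs nor the target have a conditioning set. In *binary uID*, every observed variable also has two values. The incompleteness proof of Kivva et al. (2026, Theorem 3) takes place in this setting.

### 2.3 Formal definition of semantic completeness

An overline denotes the removal of incoming edges, and an underline the removal of outgoing edges. The rules of do-calculus are

$$
\begin{aligned}
P(\mathbf y\mid do(\mathbf x),\mathbf z,\mathbf w)&=P(\mathbf y\mid do(\mathbf x),\mathbf w) &&\text{for }\mathcal G_{\overline{\mathbf X}},\\
P(\mathbf y\mid do(\mathbf x,\mathbf z),\mathbf w)&=P(\mathbf y\mid do(\mathbf x),\mathbf z,\mathbf w) &&\text{for }\mathcal G_{\overline{\mathbf X},\underline{\mathbf Z}},\\
P(\mathbf y\mid do(\mathbf x,\mathbf z),\mathbf w)&=P(\mathbf y\mid do(\mathbf x),\mathbf w) &&\text{for }\mathcal G_{\overline{\mathbf X},\overline{\mathbf Z(\mathbf W)}}.
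\end{aligned}
$$

Each applies when $\mathbf X\cup\mathbf W$ d-separates $\mathbf Y$ from $\mathbf Z$ in the indicated graph. Here $\mathbf Z(\mathbf W)$ consists of the members of $\mathbf Z$ that are not ancestors of $\mathbf W$ in $\mathcal G_{\overline{\mathbf X}}$. The rules hold in every SCM whenever their terms are defined (Pearl, 1995a).

**Definition 2.** A *do-system* for $\mathcal G$ assigns a strictly positive distribution on $\mathbf N\setminus\mathbf X$ to every $\mathbf X\subseteq\mathbf N$ and every value $\mathbf x$, so that all instances of the three rules on observed variables hold.

**Definition 3.** A target is *do-determined* if any two do-systems with the same alphabets that agree on the inputs agree on the target. Do-calculus is *semantically complete* for a problem if every identifiable target of that problem is do-determined.

For binary uID the do-systems are binary too, so knowledge of the alphabets may be used freely.

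Every SCM gives a do-system, so a do-determined target is identifiable. Now consider any proof of identifiability whose only premises are the rules on observed variables, the laws of probability, positivity and the alphabets. Such a proof applies to all do-systems, even if it inverts matrices, solves polynomial equations, distinguishes cases or takes limits. It can therefore establish only do-determined targets. Rules that mention a latent variable are treated in Lemma 1.

## 3 Earlier identification results are do-determined

**Proposition 1.** *Do-calculus is semantically complete for ID, gID and c-gID. The counterexample of Kivva et al. (2026) is do-determined.*

*Proof.* For every identifiable target of these three problems, the proof of Theorem 1 of Kivva et al. (2026) gives a derivation by do-calculus and probability rules on observed variables. Such a derivation is valid in every do-system.

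Their counterexample has graph $W\leftarrow X\leftarrow U\to Z\to T$, inputs $P(X,Z)$, $P(X,T)$, $P(Z,W)$, and target $P(w,t)$. Their argument also applies to do-systems. Put $C=(P(x,z))_{x,z}$, $a=(P(t\mid z))_z$ and $b=(P(w\mid x))_x$. By the first rule, the inputs give $C$, $Ca$ and $b^\top C$, and the target is $b^\top Ca$. For a second system with the same inputs, $b^\top Ca=b^\top Ca'=b'^\top Ca'$. ∎

## 4 Main Result: do-calculus is not semantically complete

We build our instances on a set $\mathbf V$ of observed *base* variables. A *design* over $\mathbf V$ consists of:

- new observed variables, each with parents among $\mathbf V$ and the earlier new variables;
- inputs and a target, in each of which the intervention set contains all of $\mathbf V$ or none of it.

A *completion* of a positive distribution $P$ on $\mathbf V$ is a choice of strictly positive kernels for the new variables. No new variable is an ancestor of $\mathbf V$, so $P$ and its completion determine the inputs and the target.

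Let $\mathcal G$ have observed variables $\mathbf V$. We write $\mathcal G^+$ for the graph with the new variables attached, and $\mathcal O(\mathcal G)$ for the set of observational distributions of SCMs on $\mathcal G$. An SCM on $\mathcal G^+$ is an SCM on $\mathcal G$ together with a completion.

### 4.1 Ambiguity sets in binary uID

A *binary uID design* has binary variables, no conditioning sets, and inputs that determine $P(\mathbf V)$. Its *ambiguity set* consists of the positive $P$ that have two completions agreeing on the inputs but not on the target. The target is identifiable in $\mathcal G^+$ exactly when the ambiguity set is disjoint from $\mathcal O(\mathcal G)$.

A set of distributions is *$\mathbb Q$-semialgebraic* if it is a finite union of sets, each defined by finitely many conditions $q=0$ or $q>0$ with integer polynomials $q$ in the numbers $P(\mathbf v)$. It is *symmetric* if it is preserved by exchanging the two values of any variable.

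**Theorem 1.** *Let $\mathbf V$ be binary. A set $\Sigma$ of positive distributions on $\mathbf V$ is the ambiguity set of a binary uID design if and only if it is symmetric and $\mathbb Q$-semialgebraic.*

*The design can be chosen with a target $P(Y\mid do(X,\mathbf W))$, where $X,Y\in\{-1,1\}$, so that every $P\in\Sigma$ has two completions with the same inputs in which*

$$
\mathbb E[Y\mid do(X=1,\mathbf w)]-\mathbb E[Y\mid do(X=-1,\mathbf w)] \tag{1}
$$

*is nonzero and has opposite signs, for some $\mathbf w$.*

The proof passes through an intermediate object. A *moment system* has three parts:

- *coins*, which are binary variables independent of each other and of $\mathbf V$;
- unknown real functions $g_j$, each with a prescribed scope $\mathbf Z_j\subseteq\mathbf Z$, where $\mathbf Z$ consists of $\mathbf V$ and the coins;
- equations $\mathbb E\prod_{j\in J_k}g_j=0$ for $k=1,\dots,r$, where each $J_k$ is a nonempty set of indices.

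The system is *solvable at $P$* if there are positive laws for the coins and functions satisfying the equations that are all nonzero at some common point $\mathbf z^\circ$.

**Proposition 2.** *For every symmetric $\mathbb Q$-semialgebraic set $\Sigma$ of positive distributions, some moment system is solvable exactly at the members of $\Sigma$.*

*Proof.* Code all values as $0$ and $1$. Call a solution *normalized* if every unknown equals $1$ at the point $\mathbf 0$. Any solution becomes normalized after we relabel values and rescale the unknowns. Since $\Sigma$ is symmetric, it suffices to build a system that has a normalized solution exactly when $P\in\Sigma$.

We use four coins $C_0,C_1,C_2,C_3$. A *monomial* is a product of distinct unknowns, possibly empty. To *impose* a condition means to add unknowns and equations so that a normalized solution extends exactly when the condition holds. Only the unknowns added in Step 1 will depend on $C_0$.

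*Step 1: rank conditions.* Let $h_1,\dots,h_p$ be monomials that do not involve $C_0$, and let $H$ be their span. We impose $\dim H\le\rho$.

By positivity, $\mathbb E[ff']$ is an inner product on the functions of $\mathbf Z$, a space of dimension $d=2^{|\mathbf Z|}$. Add $d-\rho$ unknowns $u_a$ with scope $\mathbf Z$, and the equations

$$\mathbb E[u_au_b]=0\quad(a\ne b),\qquad \mathbb E[u_ah_i]=0 .$$

In a solution the $u_a$ are nonzero, orthogonal to each other and orthogonal to $H$. Hence $\dim H\le\rho$.

Conversely, suppose that $\dim H\le\rho$. The space $H^\perp$ contains $C_0-\mathbb EC_0$, which is nonzero at $\mathbf 0$. So evaluation at $\mathbf 0$ is represented on $H^\perp$ by a nonzero vector. Choose an orthonormal basis of $H^\perp$ in which all coordinates of that vector are equal. Every basis function is then nonzero at $\mathbf 0$. Take $d-\rho$ of them and rescale.

Monomials equal $1$ at $\mathbf 0$, so the case $\rho=1$ lets us impose the equality of two monomials.

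*Step 2: indicators.* For each $Z\in\mathbf V\cup\{C_1,C_2,C_3\}$, add unknowns $\omega_Z,e_Z$ with scope $\{Z\}$. Require $\mathbb E\omega_Z=0$ and $\omega_Ze_Z=e_Z$. The first equation determines $\omega_Z(1)$, which is negative. The second then says that $e_Z(1)=0$. Thus $e_Z$ is the indicator of $Z=0$.

*Step 3: arithmetic.* Call an unknown $g$ with scope $\{Z\}$ a *register* at $Z$ that *holds* the number $g(1)$. For registers at one variable, equality of monomials imposes $x=1$, $x=y$ and $xy=z$. The register $e_Z$ holds $0$.

Now let $g_1,g_2,g_3$ hold $x_1,x_2,x_3$ at three distinct variables $Z_1,Z_2,Z_3$, whose indicators we call $e_1,e_2,e_3$. Add an unknown $F$ with scope $\{Z_1,Z_2,Z_3\}$ and require

$$\dim\operatorname{span}\{F,\ e_1e_2e_3,\ e_2e_3,\ e_1e_3,\ e_1e_2\}\le4,$$

$$\mathbb E[Fe_2e_3]=\mathbb E[Fe_1e_3]=\mathbb E[Fe_1e_2]=0 .$$

The last four monomials in the span form a basis of the functions supported on $\{000,100,010,001\}$. So the first line says that $F$ is supported there. Put $\pi(z)=\Pr(z)F(z)$. The second line says that

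$$\pi(100)=\pi(010)=\pi(001)=-\pi(000).$$

Exactly one normalized $F$ meets these requirements, and for it

$$\mathbb E[Fg_1g_2g_3]=\pi(000)\,(1-x_1-x_2-x_3),\qquad \pi(000)>0 .$$

We can therefore impose $x_1+x_2+x_3=1$.

The two relations $x+y+0=1$ and $y+x'+0=1$ copy a number from one variable to another through a third. So we can impose $x_1+x_2+x_3=1$ on any three registers at $C_1$. We then obtain $x_1+x_2=x_3$ from $x_1+x_2+y=1$ and $x_3+y+0=1$. Thus any system of integer polynomial equations can be imposed on registers at $C_1$, with no restriction on their real values.

*Step 4: reading $P$.* For $\mathbf S\subseteq\mathbf V$, let $m_{\mathbf S}=P(\mathbf S=\mathbf 0)$. For each nonempty $\mathbf S$, choose $Z\in\mathbf S$ and put $\mathbf S'=\mathbf S\setminus\{Z\}$. Add a register $g$ at $Z$ with $\mathbb E[g\prod_{Z'\in\mathbf S'}e_{Z'}]=0$. It holds the unique $\tau$ with

$$m_{\mathbf S}+\tau(m_{\mathbf S'}-m_{\mathbf S})=0,$$

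and $\tau<0$ by positivity. Copy $\tau$ to $C_1$. On new registers $\mu_{\mathbf S}$ at $C_1$, impose $\mu_\emptyset=1$ and $\mu_{\mathbf S}+\tau(\mu_{\mathbf S'}-\mu_{\mathbf S})=0$. Since $\tau\neq1$, induction gives $\mu_{\mathbf S}=m_{\mathbf S}$. By inclusion–exclusion, we obtain registers that hold the numbers $P(\mathbf v)$.

*Step 5: membership in $\Sigma$.* Replace each condition $q>0$ by $qy^2-1=0$ with a new real variable $y$. Express conjunctions by sums of squares and disjunctions by products. Then $P\in\Sigma$ exactly when one integer polynomial equation in $P$ and the new variables has a real solution. Impose this equation by Step 3. ∎

**Proposition 3.** *For every moment system, there is a binary uID design whose ambiguity set is the set of $P$ at which the system is solvable. At each such $P$, the two completions can be chosen to give nonzero values of (1) with opposite signs.*

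*Proof.* Number the equations $1,\dots,r$ and the unknowns $r+1,\dots,m$. By inserting unused unknowns with empty scope, we may assume that no $J_k$ contains two consecutive integers.

*The graph.* The coins are new parentless variables. For each $k\le r$ and $j\in J_k$, add a further parentless variable $T_{kj}\in\{-1,1\}$, called a *tag*. Let $\mathbf T$ be the set of all tags, $\mathbf T_k=\{T_{kj}:j\in J_k\}$, and $\mathbf W=\mathbf Z\cup\mathbf T$. Add a chain of variables with values in $\{-1,1\}$:

$$X=R_0\to I_1\to R_1\to I_2\to\cdots\to I_m\to R_m\to I_{m+1}=Y .$$

For $k\le r$, the variable $R_k$ has the additional parents $\mathbf T_k$. For $j>r$, the variable $R_j$ has the additional parents $\mathbf Z_j\cup\{T_{kj}:J_k\ni j\}$.

The target is $P(Y\mid do(X,\mathbf W))$. The inputs are:

- **(I1)** $P(\mathbf W)$, $P(X)$ and $P(I_1)$.
- **(I2)** $P(R_j\mid do(R_{j-1},\mathbf W))$ and $P(I_{j+1}\mid do(I_j,\mathbf W))$, for $1\le j\le m$.
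- **(I3)** $P(R_j,\mathbf W\setminus\{T\}\mid do(I_j))$, for $1\le j\le m$ and every tag $T$ that is a parent of $R_j$.
- **(I4)** $P\big(R_k,\{I_{j+1}\}_{j\in J_k},\mathbf T\setminus\mathbf T_k\mid do(I_k,\{I_j\}_{j\in J_k})\big)$, for $1\le k\le r$.

By our numbering, the measured and intervened sets in (I4) are disjoint. Every completion has the form

$$\mathbb E[I_j\mid R_{j-1}]=a_j+s_jR_{j-1},\qquad \mathbb E[R_j\mid I_j,\mathbf W]=b_j(\mathbf W)+f_j(\mathbf W)I_j ,$$

where $b_j$ and $f_j$ depend only on the parents of $R_j$ in $\mathbf W$. Composing kernels along the chain composes these affine maps, so their slopes multiply.

*Ambiguity implies solvability.* Take two completions that agree on the inputs but not on the target, and mark the second with primes. They share the law of $\mathbf W$. By (I2),

$$s_jf_j=s'_jf'_j,\qquad s_{j+1}f_j=s'_{j+1}f'_j\qquad(1\le j\le m). \tag{2}$$

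The second kernels in (I2) compose to $P(Y\mid do(I_1,\mathbf w))$. This kernel is therefore common to both completions, and its slope is $\Gamma(\mathbf w)=\prod_{j=1}^m s_{j+1}f_j(\mathbf w)$. By (I1), the numbers $\mathbb EX$ and $a_1+s_1\mathbb EX$ are also common. Hence the two values of $\mathbb E[Y\mid do(x,\mathbf w)]$ differ by

$$\Gamma(\mathbf w)\,(s_1-s_1')\,(x-\mathbb EX).$$

It follows that $s_1\ne s_1'$ and that $\Gamma(\mathbf w^\circ)\ne0$ for some $\mathbf w^\circ$.

Thus all $f_j(\mathbf w^\circ)$ and $s_{j+1}$ are nonzero, and by (2) so are all $s'_{j+1}$. The second identity in (2) gives $f_j'=\lambda_jf_j$ with $\lambda_j=s_{j+1}/s'_{j+1}$. The first identity, evaluated at $\mathbf w^\circ$, gives $s_j=\lambda_js_j'$. For $j\ge2$ this means $\lambda_j=\lambda_{j-1}$, and for $j=1$ it implies $\lambda_1\ne1$. So there is one constant $\lambda$ with

$$f_j'=\lambda f_j\ \text{ for all } j,\qquad\lambda\ne1. \tag{3}$$

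The input (I3) determines $\mathbb E[f_j\mid\mathbf W\setminus\{T\}]$, which must vanish by (3). A function with mean zero in a binary variable $T$ is a multiple of $T-\mathbb ET$, and this factor is nowhere zero. Dividing out the tags one at a time gives

$$f_j=g_j\prod_{T\text{ a tag parent of }R_j}(T-\mathbb ET).$$

For $j\le r$, the factor $g_j$ is a nonzero constant. For $j>r$, it is a function of $\mathbf Z_j$ that is nonzero at $\mathbf w^\circ$.

Under the intervention in (I4), the variables $R_k$ and $I_{j+1}$, $j\in J_k$, are independent given $\mathbf W$. The mean of their product given $\mathbf T\setminus\mathbf T_k$ is affine in each intervened value. The coefficient of the product of all the intervened values is

$$\mathbb E\Big[f_k\prod_{j\in J_k}s_{j+1}f_j\ \Big|\ \mathbf T\setminus\mathbf T_k\Big]. \tag{4}$$

By (2) and (3), the same coefficient in the second completion is $\lambda$ times (4). Hence (4) is zero. It equals $\mathbb E\prod_{j\in J_k}g_j$ multiplied by $g_k\prod_{j\in J_k}s_{j+1}\operatorname{Var}(T_{kj})$ and by centered tags outside $\mathbf T_k$. These factors are all nonzero, so the functions $g_j$, $j>r$, solve the moment system.

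*Solvability implies ambiguity.* Take a solution and rescale it so that $|g_j|\le\frac12$. Put $g_k=\frac12$ for $k\le r$. Give the coins their laws from the solution, and let $X$ and the tags be uniform. Define the first completion by

$$a_j=b_j=0,\qquad s_j=\tfrac12,\qquad f_j=g_j\prod_{T\text{ a tag parent of }R_j}T .$$

Define the second by changing the sign of every $s_j$ and every $f_j$. All kernels are strictly positive.

The inputs (I1) agree because $I_1$ is uniform in both completions. The inputs (I2) agree because all intercepts vanish and the products in (2) are unchanged. In (I3), the conditional mean of $R_j$ is zero in both completions.

For (I4), the joint law of variables with values in $\{-1,1\}$ is determined by the means of the products of their subsets. Condition on $\mathbf T\setminus\mathbf T_k$ and consider such a product.

- If it omits $R_k$, its mean involves only the unchanged slopes $s_{j+1}f_j$.
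- If it contains $R_k$ but omits some $I_{j+1}$, the tag $T_{kj}$ occurs exactly once in its mean given $\mathbf W$. Averaging over that tag gives zero.
- If it contains all the variables, its mean is a multiple of $\mathbb E\prod_{j\in J_k}g_j=0$.

So all inputs agree. Finally, extend $\mathbf z^\circ$ to $\mathbf w^\circ$ by any values of the tags. At $\mathbf w^\circ$, the contrast (1) is $\Gamma(\mathbf w^\circ)\ne0$ in the first completion and $-\Gamma(\mathbf w^\circ)$ in the second. ∎

*Proof of Theorem 1.* Propositions 2 and 3 give the required design. Conversely, an ambiguity set is a projection of a set defined by integer polynomial conditions on $P$ and finitely many kernel entries. By the Tarski–Seidenberg theorem, projections of $\mathbb Q$-semialgebraic sets are $\mathbb Q$-semialgebraic. The set is symmetric because a relabeling of $\mathbf V$ can be applied to both completions. ∎

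**Corollary 1.** *For every graph $\mathcal G$ with binary observed variables, there is a binary uID design whose target is identifiable in $\mathcal G^+$ and is ambiguous at every positive $P\notin\mathcal O(\mathcal G)$.*

*Proof.* The set $\mathcal O(\mathcal G)$ is symmetric. To see that it is $\mathbb Q$-semialgebraic, we use the argument of Rosset et al. (2018). For a latent variable $U$, the distribution $P(\mathbf V)$ is a convex combination of the distributions $P(\mathbf V\mid u)$. By Carathéodory's theorem, we can change the law of $U$ so that it takes at most $2^{|\mathbf V|}$ values, without changing $P(\mathbf V)$. Do this for each latent variable in turn and apply Tarski–Seidenberg. Now apply Theorem 1 to the positive distributions outside $\mathcal O(\mathcal G)$. ∎

### 4.2 Do-calculus is not semantically complete for binary uID

Let $\mathcal B$ be the Bell graph

$$S_1\to A_1\leftarrow U\to A_2\leftarrow S_2 ,$$

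with $U$ latent. A distribution on its observed variables is *no-signalling* if $S_1$ and $S_2$ are independent and $P(a_i\mid s_1,s_2)$ depends only on $(a_i,s_i)$ for $i=1,2$. It is *quantum* if, in addition,

$$P(a_1,a_2\mid s_1,s_2)=\operatorname{tr}\big[\varrho\,(M^{s_1}_{a_1}\otimes N^{s_2}_{a_2})\big]$$

for a bipartite state $\varrho$ and local measurements $M^{s_1}$, $N^{s_2}$.

**Lemma 1.** *For any design over the observed variables of $\mathcal B$, every completion of a positive no-signalling distribution extends to a do-system for $\mathcal B^+$. The terms that mention $U$ can also be given values satisfying the three rules, normalization, marginalization, the chain rule and conditioning, provided that $P(u)$ may be negative.*

The proof is in Appendix A.1.

**Theorem 2.** *There is a binary uID design over the observed variables of $\mathcal B$ with the following properties.*

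1. *Its target is identifiable in $\mathcal B^+$.*
2. *Two binary do-systems agree on the inputs and give nonzero values of (1) with opposite signs. Both are completions of a quantum distribution realized by two qubits.*

*There is also a binary uID design whose target is identifiable in $\mathcal B^+$ and unambiguous at every positive quantum distribution, but is not do-determined.*

*Proof.* Let $A_i\in\{-1,1\}$ and $S_i\in\{0,1\}$. Define

$$\mathrm{CHSH}(P)=\max_\epsilon\ \sum_{s,t}\epsilon_{st}\,\mathbb E[A_1A_2\mid S_1=s,S_2=t],$$

where $\epsilon$ ranges over the arrays of four signs with product $-1$. This quantity is invariant under relabeling. It is at most $2$ on $\mathcal O(\mathcal B)$ (Clauser et al., 1969) and at most $2\sqrt2$ on quantum distributions (Tsirelson, 1980).

For $0<c<1$, the distribution

$$P_c(s,t,a_1,a_2)=\tfrac1{16}\big(1+c\,(-1)^{st}a_1a_2\big)$$

is positive and no-signalling, and $\mathrm{CHSH}(P_c)=4c$. For $c=1/\sqrt2$ it is realized by the state $(|00\rangle+|11\rangle)/\sqrt2$, with the Pauli observables $\sigma_z,\sigma_x$ on one side and $(\sigma_z\pm\sigma_x)/\sqrt2$ on the other.

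Apply Theorem 1 to $\Sigma=\{\mathrm{CHSH}>2\}$. This set is disjoint from $\mathcal O(\mathcal B)$, which proves the first property. It contains $P_{1/\sqrt2}$, and Lemma 1 turns the two completions of this distribution into do-systems. This proves the second property.

For the last statement, take $\Sigma=\{\mathrm{CHSH}^2>8\}$ and use $P_{3/4}$. ∎

**Corollary 2.** *Do-calculus is not semantically complete for binary uID, even on graphs whose only latent variable has two children.*

By Lemma 1, adding the equations that mention $U$ does not help. The premise missing from these equations is the inequality $P(u)\ge0$.

### 4.3 Arbitrary alphabets and conditional inputs

The identifiability in Theorem 2 uses the fact that the observed variables are binary. If inputs may be conditional, as Definition 1 allows, this assumption can be removed.

**Theorem 3.** *There is a design over the observed variables of $\mathcal B$, with inputs of the form $P(\mathbf A\mid\mathbf C)$ and target $P(Y)$, that has the following properties.*

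1. *The target is identifiable in $\mathcal B^+$ for all finite alphabets.*
2. *For every $\delta>0$, two binary do-systems agree on the inputs, with $P(Y=1)<\delta$ in one and $P(Y=1)>1-\delta$ in the other. One is an SCM, and the other is a completion of a quantum distribution realized by two qubits.*

The proof is in Appendix A.2. Here the inputs reveal nothing unusual about the quantum system, since they are exactly the inputs of an SCM.

## 5 Conclusion

We separated two questions: whether an effect can be derived by do-calculus, and whether it follows from the do-calculus equations. For binary uID, and for conditional inputs over arbitrary finite alphabets, there are identifiable effects that do not even follow from the equations. A complete method for either problem must therefore use inequality constraints implied by the latent variables. In the binary case, a single query can require all the observational constraints of its base graph.

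Our graphs are large and built for the purpose. We have not determined whether do-calculus is semantically complete for uID with unrestricted alphabets.

## A Appendix

### A.1 Proofs of Section 4.2

*Proof of Lemma 1.* We first recall why no-signalling distributions have signed latent models (Abramsky and Brandenburger, 2011). Let $L_i$ be the space of functions $k(a_i,s_i)$ whose sum over $a_i$ does not depend on $s_i$. It is spanned by strictly positive kernels. No-signalling places $P(a_1,a_2\mid s_1,s_2)$ in $L_1\otimes L_2$. Hence

$$P(a_1,a_2\mid s_1,s_2)=\sum_u w(u)\,k_u(a_1\mid s_1)\,l_u(a_2\mid s_2)$$

with strictly positive kernels $k_u,l_u$ and nonzero real weights $w(u)$. Summing over $a_1,a_2$ gives $\sum_uw(u)=1$.

Use $w$ as the law of $U$ and define all terms by the truncated factorization. This reproduces the inputs and the target of the completion.

Under an intervention on observed variables, summing over $u$ produces $P(a_1,a_2\mid s_1,s_2)$, one of its marginals, or $1$. All other factors are positive, so the resulting distribution is positive. A marginal that retains $U=u$ is $w(u)$ times a positive number. Under an intervention that includes $U$, all marginals are positive. Thus no denominator vanishes, and the probability rules hold by construction.

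After clearing denominators, each instance of a do-calculus rule is a polynomial equation in the weights and the kernel entries. These parameters range over the affine space defined by their normalization. The equation holds on the nonempty open subset where all parameters are positive, since those points are SCMs. It therefore holds on the whole affine space. ∎

### A.2 Proofs of Section 4.3

For two positive distributions $P,P'$ and a set of variables $\mathbf A$, write

$$\ell_{\mathbf A}(\mathbf a)=\log\frac{P'(\mathbf a)}{P(\mathbf a)}.$$

**Lemma 2.** *Let $\mathbf B$ be a set of variables. Consider finitely many equations, each stating that an integer combination of functions $\ell_{\mathbf A}$, $\mathbf A\subseteq\mathbf B$, and of unknown functions with prescribed scopes in $\mathbf B$ is constant. One can add childless variables and conditional inputs so that $P,P'$ on $\mathbf B$ have completions agreeing on the inputs if and only if the equations have a solution. The forward implication holds for all finite alphabets. For the converse, binary new variables suffice.*

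*Proof.* Say that a new variable $D$ with parents $\mathbf Z$ *carries* a function $\varphi(\mathbf z)$ if, for some positive function $c$,

$$P'(d\mid\mathbf z)=c(d)\,e^{-\varphi(\mathbf z)}P(d\mid\mathbf z).$$

This determines $\varphi$ up to an additive constant. Every $\varphi$ can be carried by a binary variable. Indeed, choose $0<c(0)<\min e^\varphi$ and $c(1)>\max e^\varphi$, and define $P(\cdot\mid\mathbf z)$ by $\sum_dc(d)P(d\mid\mathbf z)=e^{\varphi(\mathbf z)}$.

Suppose that $D_1,\dots,D_p$ have their parents in $\mathbf A$. The input $P(\mathbf A\mid D_1,\dots,D_p)$ agrees in the two completions exactly when

$$\ell_{\mathbf A}(\mathbf a)+\sum_i\log\frac{P'(d_i\mid\mathbf a)}{P(d_i\mid\mathbf a)}$$

does not depend on $\mathbf a$. By varying one $d_i$ at a time, we see that this holds exactly when each $D_i$ carries some $\varphi_i$ and $\ell_{\mathbf A}-\sum_i\varphi_i$ is constant.

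Add $D_0$ with parents $\mathbf B$ and the input $P(\mathbf B\mid D_0)$, so that $D_0$ carries $\ell_{\mathbf B}$. A further input $P(\mathbf B\mid D_0,D_1,\dots,D_p)$ then says that $D_1,\dots,D_p$ carry functions with constant sum. Call such an input a *tie*.

For each $\ell_{\mathbf A}$ in the equations, add a variable $D$ with parents $\mathbf A$ and the input $P(\mathbf A\mid D)$. For each unknown, add a variable whose parents are its scope. Tying a variable to a fresh one with the same parents makes the fresh one carry the negative function. Repeating this gives any number of copies with either sign. Each equation is now a single tie. ∎

For a function $h$, define

$$\Lambda(h)=\log\mathbb E_Pe^{h}+\log\mathbb E_{P'}e^{-h}.$$

**Lemma 3.** *Let $P,P'$ be positive distributions on $\mathbf A$, let $h$ be a function of $\mathbf A$, and let $T$ be a new variable with parents $\mathbf A$. There are positive kernels for $T$ that make $\ell_{\mathbf A\cup\{T\}}-\ell_T-h$ constant if and only if $\Lambda(h)=0$. In that case $T$ can be binary.*

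*Proof.* The condition says that $P'(\mathbf a\mid t)=\kappa e^{h(\mathbf a)}P(\mathbf a\mid t)$ for a constant $\kappa>0$. Multiplying by $P(t)$ and summing over $\mathbf a,t$ gives $\kappa\,\mathbb E_Pe^h=1$. Multiplying instead by $P'(t)e^{-h(\mathbf a)}$ gives $\mathbb E_{P'}e^{-h}=\kappa$. Hence $\Lambda(h)=0$.

Conversely, suppose that $\Lambda(h)=0$. Put $\kappa=\mathbb E_{P'}e^{-h}$, $q_0=P$ and $q_1=P'e^{-h}/\kappa$. For $t=0,1$, both $q_t$ and $\kappa e^hq_t$ are positive probability vectors. For small $\epsilon>0$, the same holds for $r_t=q_t+\epsilon(q_t-q_{1-t})$.

With $w_0=(1+\epsilon)/(1+2\epsilon)$ and $w_1=1-w_0$, we have $q_0=w_0r_0+w_1r_1$ and $q_1=w_1r_0+w_0r_1$. Set

$$P(\mathbf a,t)=w_t\,r_t(\mathbf a),\qquad P'(\mathbf a,t)=w_{1-t}\,\kappa e^{h(\mathbf a)}r_t(\mathbf a).$$

These distributions have the required marginals on $\mathbf A$ and the required conditionals. ∎

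Now fix scopes in $\mathbf V$ for unknown functions $\psi=(\psi_1,\dots,\psi_p)$. Fix also integer combinations $h_1,\dots,h_q$ of these unknowns, and signs $\epsilon_k=\pm1$ such that $\sum_k\epsilon_kh_k$ is identically zero. Put

$$\Phi_P(\psi)=\sum_k\epsilon_k\log\mathbb E_Pe^{h_k}.$$

We call the statement "$\Phi_P(\psi)\le0$ for all $\psi$" a *Hölder-type inequality*. Inequalities of this kind for latent variable models go back to Finner (1992); see also Renou et al. (2019).

**Proposition 4.** *For every Hölder-type inequality, there is a design with inputs of the form $P(\mathbf A\mid\mathbf C)$ and target $P(Y)$ such that the following hold.*

1. *For all finite alphabets, if $P$ and $P'$ satisfy the inequality, then completions of them that agree on the inputs agree on the target.*
2. *If $\Phi_P(\psi)=\Delta>0$, then $P$ and some positive product distribution $P'$ have completions, with binary new variables, that agree on the inputs and give $P(Y=1)=\theta$ and $P'(Y=1)=1-\theta$. Here $\theta<\frac12$, and $\theta\to0$ as $\Delta\to\infty$.*

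*Proof.* Add parentless variables $W_0,\dots,W_q,Y$, and let $\mathbf A$ consist of these and $\mathbf V$. For unknown functions $\psi_j$ and $\gamma_k(w_k)$, consider the conditions

$$
\begin{gathered}
\Lambda(h_k+\gamma_k)=0\qquad(1\le k\le q),\\
\Lambda\Big(\gamma_0+\sum_{\epsilon_k=-1}\gamma_k\Big)=0,\qquad
\Lambda\Big(\gamma_0+\sum_{\epsilon_k=1}\gamma_k-\ell_Y\Big)=0 .
\end{gathered}\tag{5}
$$

For each condition, add a child of $\mathbf A$ and write down the equation of Lemma 3. Apply Lemma 2 to these equations, with $\mathbf B$ consisting of $\mathbf A$ and these children. Two distributions on $\mathbf A$ then have completions agreeing on the inputs exactly when (5) has a solution.

The blocks $\mathbf V,W_0,\dots,W_q,Y$ are independent under both distributions, so $\Lambda$ is additive over functions of different blocks. Thus (5) gives $\Lambda(\gamma_k)=-\Lambda(h_k)$ for $k\ge1$. Subtracting its last two conditions yields

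$$\Lambda(-\ell_Y)=\sum_k\epsilon_k\Lambda(h_k)=\Phi_P(\psi)+\Phi_{P'}(-\psi). \tag{6}$$

By the Cauchy–Schwarz inequality,

$$\Lambda(-\ell_Y)=\log\sum_y\frac{P(y)^2}{P'(y)}+\log\sum_y\frac{P'(y)^2}{P(y)}\ \ge0,$$

with equality only if $P(Y)=P'(Y)$. If both distributions satisfy the Hölder-type inequality, the right side of (6) is at most zero. This proves the first statement.

For the second, let $P'$ be a positive product distribution on $\mathbf V$ that is close to a point mass. At a point mass $\Phi$ vanishes, because $\sum_k\epsilon_kh_k=0$. We can therefore make the right side of (6) exceed $\Delta/2$.

With the two laws of $Y$ in the statement,

$$\Lambda(-\ell_Y)=2\log\Big(\frac1{\theta(1-\theta)}-3\Big).$$

This increases continuously from $0$ to $\infty$ as $\theta$ decreases from $\frac12$ to $0$. Choose $\theta$ so that (6) holds.

Finally, give $W_k$ the two laws $(\pi,1-\pi)$ and $(1-\pi,\pi)$, and let $\gamma_k=(t,-t)$. Then

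$$\Lambda(\gamma_k)=2\log\big(\pi e^t+(1-\pi)e^{-t}\big),$$

which takes every real value as $\pi\in(0,1)$ and $t$ vary. Choose these parameters, separately for each $k$, to satisfy the first $q+1$ conditions in (5). The last condition follows from (6). ∎

*Proof of Theorem 3.* We give a Hölder-type Bell inequality. It has the chained form of Braunstein and Caves (1988), and we violate it with the construction of Hardy (1993).

The unknowns are functions $\xi_0,\xi_1$ of $S_1$, functions $\eta_0,\eta_1$ of $S_2$, a function $\alpha$ of $A_1$, and a function $\beta$ of $A_2$. Put $h=\alpha-\beta$ and

$$K_{ij}(c)=\log\mathbb E\,e^{\xi_i+\eta_j+ch}-\log\mathbb E\,e^{\xi_i+\eta_j}.$$

Consider the inequality

$$\Phi_P:=3K_{01}(1)-K_{00}(3)-K_{10}(-3)-K_{11}(3)\le0. \tag{7}$$

The signed sum of its exponents is $3h-3h+3h-3h=0$, so it is of Hölder type. Take the design that Proposition 4 gives for (7).

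*Every SCM on $\mathcal B$ satisfies (7).* Let $\mu_i(s_1)\propto P(s_1)e^{\xi_i(s_1)}$ and $\nu_j(s_2)\propto P(s_2)e^{\eta_j(s_2)}$. Draw $U$, and then draw four conditionally independent variables

$$A_1^i\sim\sum_{s_1}\mu_i(s_1)P(A_1\mid s_1,U),\qquad A_2^j\sim\sum_{s_2}\nu_j(s_2)P(A_2\mid s_2,U)\qquad(i,j\in\{0,1\}).$$

Put $h_{ij}=\alpha(A_1^i)-\beta(A_2^j)$. Since $S_1$, $S_2$ and $U$ are independent, $K_{ij}(c)=\log\mathbb Ee^{ch_{ij}}$. Moreover $h_{01}=h_{00}-h_{10}+h_{11}$, so Hölder's inequality with exponents $3,3,3$ gives (7). By Proposition 4, the target is identifiable for all finite alphabets.

*Two qubits violate (7) by an arbitrarily large amount.* Let all base variables take values in $\{0,1\}$, with uniform $S_1,S_2$. Take the state $(|00\rangle+|01\rangle+|10\rangle)/\sqrt3$ and write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$.

The outcome $A_1=1$ corresponds to $|-\rangle$ when $S_1=0$ and to $|0\rangle$ when $S_1=1$. The outcome $A_2=1$ corresponds to $|1\rangle$ when $S_2=0$ and to $|+\rangle$ when $S_2=1$. In each case, the outcome $0$ corresponds to the orthogonal vector. This gives the following conditional probabilities.

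| $(s_1,s_2)$ | $(a_1,a_2)$ | Vector | Probability |
|---|---|---|---|
| $(0,0)$ | $(1,0)$ | $\lvert -,0\rangle$ | $0$ |
| $(1,0)$ | $(0,1)$ | $\lvert 1,1\rangle$ | $0$ |
| $(1,1)$ | $(1,0)$ | $\lvert 0,-\rangle$ | $0$ |
| $(0,1)$ | $(1,0)$ | $\lvert -,-\rangle$ | $1/12$ |

Let $\alpha(a)=\beta(a)=ta$ with $t>0$, and let $\xi_i(s)=\eta_i(s)=L\cdot\mathbb 1[s=i]$. As $L\to\infty$, the quantity $K_{ij}(c)$ tends to $\log\mathbb E[e^{ch}\mid S_1=i,S_2=j]$.

By the first three rows, the limits of $K_{00}(3)$, $K_{10}(-3)$ and $K_{11}(3)$ are at most zero. By the last row, the limit of $K_{01}(1)$ is at least $t-\log12$. Hence $\Phi_P>3(t-\log12)-1$ for large $L$.

Mixing the state with a small amount of the maximally mixed state makes $P$ positive and preserves this strict inequality. Since $t$ is arbitrary, the violation is unbounded.

For large $t$, Proposition 4 now gives two completions with the same inputs and with $\theta<\delta$. The completion of $P$ is a do-system by Lemma 1. The completion of the product distribution $P'$ is an SCM on $\mathcal B^+$. ∎
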